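# A Short Proof for Distributed Double Auctions in Device-to-Device Resource Trading

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearby mobile devices can trade spare resources, but each owner privately knows both her unit value or cost and her quantity. Gao, Courcoubetis and Duan proposed a double auction for this setting that combines distributed greedy matching with locally corrected prices. Their main result is that such an auction attains half of the optimal welfare and is Bayesian incentive compatible, individually rational and, with a subscription fee, ex-ante budget balanced. In this paper, we give a short proof in their model, which has finitely many independent types and sellers who cannot overstate supply. We break ties by user identifiers, exclude loss-making trades, and pay a flat correction to any declaration that never trades. We first show that the matching algorithm is equivalent to letting the buyers, or the sellers, choose in turn. We then give the corrections in closed form, so that one sign check excludes all misreports of value and quantity. This formula replaces the original iterative payment algorithm, which a three-user example shows is not always truthful. Finally, we give a short proof that the original payments are truthful under the tightness condition on which the original argument relies.

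## 1 INTRODUCTION

### 1.1 Background and Motivation

In a device-to-device (D2D) market, users buy and sell data allowance, energy or computation over short-range links. When the market is large, the allocation should be computed by neighbors, and each price should be computed by the two users who trade. The market should also give users no reason to lie about prices or quantities.

Gao, Courcoubetis and Duan [4] address these requirements together. Their allocation algorithm is a multi-unit version of the greedy matching algorithms in [6, 11]. Their price is the midpoint of the two declared prices, adjusted by a subsidy that each user reads from a public table. The later work [5] studies the average-case efficiency of greedy matching. We know of no proof of the incentive result other than the one in [4].

That proof has four stages. Monotonicity of the allocation is obtained by following chains of displaced units through the graph. The constraints on value reports are reduced to adjacent ones. An iterative algorithm repairs these constraints. Two further inductions then treat understated and overstated demand.

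Our shorter route uses classical ideas. Filling a transportation table greedily in a fixed order is studied in [1]. For unit quantities and ranked vertices, it is known that the greedy matching is the same whichever side chooses; this is the duality principle of [7], and [13] gives a more general statement. Threshold payments go back to [10], and are combined with greedy allocation in [8] and, for double auctions, in [3]. Buyers with private demands are studied in [2, 9]. Our contribution is to see that the algorithm of [4] has the structure that lets these ideas replace all four stages.

### 1.2 Our Solution and Contributions

The gain from a trade is a value minus a cost. Hence all sellers rank the buyers alike, and all buyers rank the sellers alike. We show that the distributed algorithm therefore behaves like a queue. A buyer's declared value fixes her place in the queue, and her declared demand only says how many of the remaining units she takes. So each unit has a threshold value that does not depend on her declaration. We choose the subsidy to make her expected bill equal to the expected sum of these thresholds, minus a constant.

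Our results, in the model of Section 2.1, are as follows.

- We prove the approximation and monotonicity guarantees of [4, Proposition 1] from one recursion, without tracing displaced units.
- We prove all the incentive, participation and budget properties claimed in [4], using an explicit subsidy table. This needs no adjacent constraints, no repair algorithm and no induction over types.
- We show that some change of table is necessary: [4, Proposition 3], which asserts truthfulness of the iteratively computed table, is false as stated. We prove it under the identity used in its original proof.

Section 2 gives the model and Section 3 analyzes the allocation. Section 4 describes the prices and states the main theorem, which Section 5 establishes. The proofs needed for that theorem are in Appendices A–C and use no outside result. Section 6 and Appendix D concern the original payments and are not needed for the main theorem.

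## 2 SYSTEM MODEL

### 2.1 Problem Description

Buyers $\mathcal M$ and sellers $\mathcal N$ are the two sides of a random finite bipartite graph. Buyer $i$ has type $(\alpha_i,v_i)\in\Omega\times\mathcal V$, consisting of a demand and a unit value. Seller $j$ has type $(\beta_j,c_j)\in\Omega\times\mathcal C$, consisting of a supply and a unit cost. Here $\Omega$ is a finite set of positive integers, and $\mathcal V,\mathcal C$ are finite sets of nonnegative reals. In [4] the latter two consist of consecutive integers, which we need only in Section 6.

A buyer who receives $x$ units has utility $v_i\min\{\alpha_i,x\}$ minus her payment. A seller who delivers $x$ units has utility equal to her receipts minus $c_jx$. A buyer may declare any type. As in [4, Section 4.1], a seller may declare any type that does not overstate her supply.

With $w_{ij}=v_i-c_j$, the welfare problem is

$$
\mathcal P_1:\quad \max\sum_{i,j}w_{ij}f_{ij}\quad\text{s.t.}\quad \sum_j f_{ij}\le\alpha_i,\quad \sum_i f_{ij}\le\beta_j,\quad f_{ij}\in\{0,1,2,\dots\}. \tag{1}
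$$

Throughout, sums over pairs or partners run only over edges of the graph.

We fix two points that [4] leaves unspecified. First, ties are broken by user identifiers, fixed or random, that do not depend on declarations. Second, edges of negative declared weight are deleted, which does not change the optimum of (1).

A user's *environment* consists of the graph, the identifiers and the other users' types. It is independent of her own type, and she knows only its distribution. As in [4], this distribution is common to all users on the same side. Otherwise the same proofs apply with one table per user.

### 2.2 Distributed Double Auction Mechanism

Users send their declarations to their neighbors, and a distributed algorithm allocates resources according to these declarations. The prices for a pair may depend only on that pair's declarations. The required properties are those of [4]:

- **(E1) Incentive compatibility.** Truthful declaration is a Bayesian Nash equilibrium.
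- **(E2) Individual rationality.** A truthful user has nonnegative utility in every round, before the subscription fee.
- **(E3) Ex-ante budget balance.** The platform's expected income, including fees, covers its expected payments.
- **(E4) Long-term participation.** Every user's expected utility after the fee is nonnegative.

## 3 DISTRIBUTED ALLOCATION ALGORITHM

In this section all types are the declared ones. Number the buyers by decreasing value and the sellers by increasing cost, using identifiers for ties. Every user's neighbors are then listed by nonincreasing edge weight.

**Algorithm 1 (from [4]).** Start with $f=0$. Write $a_i=\alpha_i-\sum_jf_{ij}$ and $b_j=\beta_j-\sum_if_{ij}$ for the remaining quantities. While some edge has $a_i,b_j>0$, add simultaneously to every $f_{ij}$ the amount

$$
\Delta_{ij}=\max\Big\{0,\ \min\Big\{a_i-\sum_{j'<j}b_{j'},\ \ b_j-\sum_{i'<i}a_{i'}\Big\}\Big\}. \tag{2}
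$$

Here $j'$ ranges over neighbors of $i$, and $i'$ over neighbors of $j$.

Formula (2) merges the two phases of the algorithm in [4]. There, buyer $i$ requests $\min\{a_i-\sum_{j'<j}b_{j'},\,b_j\}$ units from seller $j$, the seller makes the symmetric request, and the smaller request is granted if positive. Each remaining quantity changes at most $\max\Omega$ times, so for bounded $\Omega$ the number of updates sent to neighbors is linear in the number of edges.

**Lemma 1.** *Algorithm 1 stops within $\min\{\sum_i\alpha_i,\sum_j\beta_j\}$ iterations. Its output is the allocation defined on the edges by the recursion*

$$
f^*_{ij}=\min\Big\{\alpha_i-\sum_{j'<j}f^*_{ij'},\ \ \beta_j-\sum_{i'<i}f^*_{i'j}\Big\}. \tag{3}
$$

Appendix A proves this by showing that the algorithm never exceeds $f^*$ and cannot stop below it.

Evaluated one buyer at a time, (3) says that **the buyers take turns, and each takes the cheapest units her neighbors still hold, up to her demand**. Evaluated one seller at a time, the same recursion says that the sellers take turns. This gives the following.

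**Proposition 1.** *Algorithm 1 attains at least half of the optimum of $\mathcal P_1$. Moreover, fix everything except one buyer's declaration $(d,u)$ of demand and value. There is a list of units, independent of $d$, whose length $R(u)$ is nondecreasing in $u$, such that she receives its first*

$$
\min\{d,R(u)\} \tag{4}
$$

*units. The same holds for a seller, with the length nonincreasing in her cost. In particular, $f_{ij}$ is nondecreasing in $\alpha_i$ and in $\beta_j$, a buyer's total is nondecreasing in her value, and a seller's total is nonincreasing in her cost.*

See Appendix B for the proof.

## 4 DISTRIBUTED PRICING MECHANISM

### 4.1 Basic and Corrected Prices

We keep the price format of [4]. With hats denoting declarations, buyer $i$ pays and seller $j$ receives, per unit,

$$
p^B_{ij}=\frac{\hat v_i+\hat c_j}{2}-g(\hat\alpha_i,\hat v_i),\qquad
p^S_{ij}=\frac{\hat v_i+\hat c_j}{2}+h(\hat\beta_j,\hat c_j). \tag{5}
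$$

The midpoint is the *basic price*. The platform pays the corrections $g,h\ge0$.

Suppose that a buyer declares $(d,u)$ and everyone else is truthful. Let $\bar Q(d,u)=\mathbb E\min\{d,R(u)\}$ be her expected quantity, and let $\bar P(d,u)$ be her expected bill at basic prices. As in [4], we design the expected total correction $\bar g(d,u)$ and pay it at the rate $g=\bar g/\bar Q$. The sellers' table $\bar h$ is used in the same way.

If $\bar Q(d,u)=0$, a case not treated in [4], we pay $\bar g(d,u)$ as a flat amount. Section 6.2 shows that this cannot always be avoided. The case does not arise in the simulation model of [4] with random identifiers: there every edge has nonnegative weight, and under any declaration a user has a positive chance of having a neighbor and going first.

### 4.2 Utility Functions and Main Theorem

By (4), a buyer of type $(\alpha,v)$ who declares $(d,u)$ has expected utility

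$$
U(\alpha,v;d,u)=v\,\bar Q(\min\{\alpha,d\},u)-\bar P(d,u)+\bar g(d,u). \tag{6}
$$

**Definition 1.** The table $\bar g$ is *incentive compatible* if

$$
U(\alpha,v;\alpha,v)\ge U(\alpha,v;d,u)\quad\text{for all }\alpha,d\in\Omega\text{ and }v,u\in\mathcal V. \tag{7}
$$

The definition for $\bar h$ is the same, over the declarations open to a seller.

It suffices to treat buyers. Choose $D$ at least as large as every value and cost, replace each value, cost and unit price $x$ by $D-x$, and exchange the two sides. This preserves the weights, the recursion (3) and the format (5). A seller of type $(\beta,c)$ who does not overstate her supply then has exactly the utility of a buyer of type $(\beta,D-c)$.

**Theorem 1.** *In the model of Section 2.1, Algorithm 1 attains at least half of the optimal welfare. There are explicit nonnegative tables $\bar g,\bar h$, paid as in Section 4.1, and a subscription fee with which the auction satisfies (E1)–(E4).*

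Proposition 1 gives the welfare bound. The next section gives the rest.

## 5 DESIGN OF CORRECTION PAYMENT

### 5.1 Incentive Compatibility Design

For a given environment, define the threshold of the buyer's $k$-th unit by

$$
\theta_k=\min\{u\in\mathcal V:R(u)\ge k\},
$$

with $\theta_k=\infty$ if there is no such $u$. By Proposition 1, the declaration $(d,u)$ wins a $k$-th unit exactly when $k\le d$ and $\theta_k\le u$. Put

$$
\bar T(d,u)=\mathbb E\sum_{k\le d:\ \theta_k\le u}\theta_k \tag{8}
$$

and

$$
\bar g(d,u)=\bar P(d,u)-\bar T(d,u)+K,\qquad K=\max_{d',u'}\big(\bar T(d',u')-\bar P(d',u')\big). \tag{9}
$$

Define $\bar h$ by the same formula after exchanging the two sides.

**Proposition 2.** *These tables are nonnegative and incentive compatible.*

The proof, in Appendix C, checks that a truthful buyer wins exactly the units worth their thresholds.

No threshold has to be computed during trading. Indeed, $\bar T(d,u)=\sum_{t\le u}t\,[\bar Q(d,t)-\bar Q(d,t^-)]$, where $t^-$ is the predecessor of $t$ in $\mathcal V$ and the subtracted term is zero at $t=\min\mathcal V$. The platform therefore needs only the expected quantities and bills, which are the offline statistics used in [4].

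### 5.2 Individual Rationality and Budget Balance Design

Here the argument is that of [4]. Trades use edges of nonnegative weight, so the basic price lies between the declared cost and the declared value. A truthful user never trades more than her true quantity. Her utility at basic prices is thus nonnegative in every outcome, and the correction only increases it. This is (E2).

Basic payments pass from buyers to sellers, so the platform's only expense is the corrections. Set each user's fee equal to the corrections she expects over the subscription period, averaged over her roles and types. The fee does not depend on her declarations and so leaves (E1) intact. The platform breaks even in expectation, which is (E3). After the fee, each user keeps her expected utility at basic prices, which gives (E4). This proves Theorem 1. ∎

## 6 COMPARISON WITH THE ITERATIVE CORRECTION PAYMENT

### 6.1 Incentive Compatibility of Algorithm 2

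Let $\mathcal V$ and $\mathcal C$ now consist of consecutive integers. The table in [4] is computed as follows.

**Algorithm 2 (from [4]).** For each demand $d$, start with $\bar g(d,\cdot)=0$ and take $\tau\in\mathcal V$ in increasing order.

1. Raise $\bar g(d,\tau)$ just enough that type $(d,\tau)$ does not gain by declaring an adjacent value.
2. For $v=\tau-1,\tau-2,\dots$, raise $\bar g(d,v)$ just enough that type $(d,v)$ does not gain by declaring $v+1$. Stop when no raise is needed.

The proof of [4, Proposition 3] begins by asserting, as its equation (13), that the output satisfies

$$
\bar g(d,v)>0\ \Longrightarrow\ v-1\in\mathcal V\ \text{ and }\ U(d,v;d,v)=U(d,v;d,v-1). \tag{10}
$$

This can fail. A buyer may want to overstate her value to move up the queue, and a subsidy that deters this need not satisfy (10).

**Proposition 3.** *The following hold for buyers. Parts (a) and (c) also hold for sellers after exchanging the two sides.*

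*(a) If the output of Algorithm 2 satisfies (10), it is incentive compatible.*

*(b) There is a market with two buyers and one seller in which the output of Algorithm 2 makes overstating demand strictly profitable.*

*(c) There is always a pointwise smallest nonnegative incentive compatible table. It equals the output of Algorithm 2 whenever that output is incentive compatible.*

The proof is in Appendix D. Section 5.2 applies to any nonnegative incentive compatible tables, so Theorem 1 also holds with the smallest ones. In that form it recovers the original mechanism in every market where the original claim is true.

### 6.2 Declarations That Never Trade

Per-unit corrections alone cannot cover every market. Take one seller with one unit of cost $1$, adjacent to $n$ unit-demand buyers with independent uniform values in $\{0,\dots,4\}$ and uniformly random identifiers. Omit the demand from the notation.

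Without flat payments, a truthful buyer of value $0$ has utility $0$. Summing the constraints that value $v-1$ should not imitate $v$ bounds the utility at value $4$ by $\sum_{v=1}^4\bar Q(v)$. Nonnegative corrections make that utility at least $\frac32\bar Q(4)$. These bounds conflict for large $n$, because $\bar Q(4)\ge1/n$ while $\bar Q(v)\le(4/5)^{n-1}$ for $v\le3$.

## 7 CONCLUSIONS

The distributed allocation of [4] is a queue when seen from either side of the market. This gives monotonicity directly and assigns each unit a threshold that its buyer cannot influence. A closed-form correction then makes value and quantity reports truthful together, including in markets where the iterative correction fails.

As in [4], incentive compatibility is Bayesian, and the platform must know the distribution of the environment. We have not revisited the numerical results of [4] on average efficiency and repeated trading.

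## A PROOF OF LEMMA 1

Evaluate (3) in lexicographic order. Each edge receives the smaller of the quantities left at its two ends, so $f^*$ is feasible.

We show that $f\le f^*$ throughout Algorithm 1. This holds initially. If it holds at the start of an iteration, feasibility of $f^*$ gives

$$
0\le f^*_{ij}-f_{ij}\le\min\{a_i,b_j\}\quad\text{on every edge}. \tag{A.1}
$$

Hence

$$
f_{ij}+a_i-\sum_{j'<j}b_{j'}\ \le\ f_{ij}+a_i+\sum_{j'<j}\big(f_{ij'}-f^*_{ij'}\big)\ \le\ \alpha_i-\sum_{j'<j}f^*_{ij'}.
$$

The symmetric inequality holds for seller $j$. Comparing (2) with (3) gives $f_{ij}+\Delta_{ij}\le f^*_{ij}$, as required.

At the lexicographically first edge with $a_i,b_j>0$, both sums in (2) vanish. Thus every iteration allocates at least one unit, which gives the bound on iterations. When no such edge remains, (A.1) gives $f=f^*$. ∎

## B PROOF OF PROPOSITION 1

### B.1 Approximation Ratio

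We use the standard dual bound for greedy matching. Let

$$
y_i=\frac1{\alpha_i}\sum_jw_{ij}f^*_{ij}\ge0,\qquad z_j=\frac1{\beta_j}\sum_iw_{ij}f^*_{ij}\ge0.
$$

If the first term attains the minimum in (3), buyer $i$ fills her whole demand on edges of weight at least $w_{ij}$, so $y_i\ge w_{ij}$. Otherwise $z_j\ge w_{ij}$ for the same reason. Every feasible allocation $x$ therefore satisfies

$$
\sum_{i,j}w_{ij}x_{ij}\le\sum_{i,j}(y_i+z_j)x_{ij}\le\sum_i\alpha_iy_i+\sum_j\beta_jz_j=2\sum_{i,j}w_{ij}f^*_{ij}.
$$

### B.2 Monotonicity

Evaluate (3) one buyer at a time. When the given buyer's turn comes, list in seller order the units still held by her neighbors of cost at most $u$. This list does not depend on $d$, and she takes its first $\min\{d,R(u)\}$ units.

Her predecessors form an initial segment of a fixed ordering of the other buyers, and they choose as if she were absent. Raising $u$ can only shorten this segment and admit more sellers. Hence $R(u)$ is nondecreasing. For a seller, evaluate (3) one seller at a time. ∎

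## C PROOF OF PROPOSITION 2

The choice of $K$ gives $\bar g\ge0$. Substituting (9) into (6) cancels the basic bill:

$$
U(\alpha,v;d,u)=K+\mathbb E\sum_{k\le d:\ \theta_k\le u}\big(v\,\mathbf 1[k\le\alpha]-\theta_k\big).
$$

The declaration selects which terms appear but does not change their values. The $k$-th term is nonnegative if $k\le\alpha$ and $\theta_k\le v$. Otherwise it is nonpositive, since $\theta_k\ge0$. The declaration $(\alpha,v)$ selects exactly the terms of the first kind, so it maximizes the sum in every environment. This proves (7). The result for sellers follows by the exchange in Section 4.2. ∎

## D PROOF OF PROPOSITION 3

### D.1 Truthfulness under Condition (10)

Write $W(d,v)=U(d,v;d,v)$ for the truthful utility and $\Pi=\bar P-\bar g$ for the net bill. By (6), the constraints between adjacent values are

$$
\bar Q(d,v-1)\le W(d,v)-W(d,v-1)\le\bar Q(d,v). \tag{D.1}
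$$

After stage $\tau$ of Algorithm 2, no value up to $\tau$ gains by an adjacent declaration. To see this inductively, note that a raise at $v$ can create a violation only for $v-1$ or $v+1$. The former is repaired next. If $v<\tau$, the latter is safe, because the raise leaves $W(d,v+1)-W(d,v)=\bar Q(d,v+1)\ge\bar Q(d,v)$.

So the output satisfies (D.1). Summing these inequalities and using monotonicity of $\bar Q(d,\cdot)$ gives, for all $u,v$,

$$
W(d,v)\ge W(d,u)+(v-u)\bar Q(d,u)=v\bar Q(d,u)-\Pi(d,u). \tag{D.2}
$$

From $\bar g\ge0$, (D.1) and (10) we obtain the equivalent recursions

$$
\begin{aligned}
W(d,v)&=\max\big\{v\bar Q(d,v)-\bar P(d,v),\ \ W(d,v-1)+\bar Q(d,v-1)\big\},\\
\Pi(d,v)&=\min\big\{\bar P(d,v),\ \ \Pi(d,v-1)+v\,[\bar Q(d,v)-\bar Q(d,v-1)]\big\},
\end{aligned}
$$

with the second entries omitted at $v=\min\mathcal V$.

By Proposition 1, raising $d$ only adds units, each with basic price in $[0,v]$. Thus $\bar Q$, $\bar P$ and $v\bar Q-\bar P$ are nondecreasing in $d$. So is $\bar Q(d,v)-\bar Q(d,v-1)=\sum_{k\le d}\Pr[\theta_k=v]$. By induction on $v$, both $W$ and $\Pi$ are nondecreasing in $d$. With $m=\min\{\alpha,d\}$, (D.2) now gives

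$$
U(\alpha,v;d,u)=v\bar Q(m,u)-\Pi(d,u)\le v\bar Q(m,u)-\Pi(m,u)\le W(m,v)\le W(\alpha,v).
$$

### D.2 A Profitable Overstatement of Demand

One seller of cost $0$ is adjacent to two buyers. Values are uniform on $\{5,6\}$, and both demands and the supply are uniform on $\{1,2\}$, all independently. A fair coin orders the buyers' identifiers.

A buyer goes first with probability $1/4$ if she declares $5$, and $3/4$ if she declares $6$. If first, she finds one or two units with equal probability. If second, she finds one unit with probability $1/4$ and none otherwise. This gives the values of $\bar Q$ below, and $\bar P(d,u)=u\bar Q(d,u)/2$.

| $d$ | $\bar Q(d,5)$ | $\bar Q(d,6)$ | $\bar g(d,5)$ | $\Pi(d,5)$ |
|---|---|---|---|---|
| 1 | 7/16 | 13/16 | 17/32 | 9/16 |
| 2 | 9/16 | 19/16 | 31/32 | 7/16 |

At basic prices, type $(d,5)$ earns $\frac52\bar Q(d,5)$ truthfully and $2\bar Q(d,6)$ by declaring $6$. The latter is larger, and Algorithm 2 sets $\bar g(d,5)$ to the difference. Type $(d,6)$ then earns $3\bar Q(d,6)$ truthfully and only $2\bar Q(d,6)+\bar Q(d,5)$ by declaring $5$. So the algorithm makes no further change.

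A buyer of type $(1,5)$ who declares $(2,5)$ receives the same useful quantity as under the truth. Her expected bill falls from $9/16$ to $7/16$, so she gains $1/8$.

### D.3 The Smallest Correction

We use the difference-constraint view of incentives [9, 12]. Each constraint in (7) has the form $\bar g(s)\ge\bar g(t)+\ell(s,t)$, where $s,t$ are types and $\ell$ does not depend on $\bar g$. Nonnegative solutions exist by Proposition 2. Their pointwise infimum $\bar g_{\min}$ satisfies the same constraints, so it is the smallest one.

Algorithm 2 starts from zero and raises an entry only to the level required by one of these constraints. By induction, its table never exceeds $\bar g_{\min}$. If its output is itself a solution, it therefore equals $\bar g_{\min}$. ∎
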